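\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert#1\rVert_1}
\newcommand{\kl}{\operatorname{kl}}

\title{On the Best Achievable Rate for Learning the $c\mu$ Rule\\ in Parallel Server Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

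\begin{abstract}
We ask how fast a scheduler that does not know the service rates of a parallel server network can approach the $c\mu$ rule. Krishnasamy, Arapostathis, Johari and Shakkottai obtained a queue-length error that decays faster than every polynomial, assuming that the busy cycles of the $c\mu$ rule have exponential tails. They left the best achievable rate open.

For every $g(t)=o(t)$ we give an algorithm with error $o(\E^{-g(t)})$ under the same assumption, and we show that no algorithm converges exponentially on all such instances. These results hold whether the $c\mu$ rule is implemented as a maximum weight matching or as a static priority rule.

For the static priority rule we prove more. The tail assumption is equivalent to stability in every network, so constant regret holds in the entire stability region. For generic service rates, our algorithm converges exponentially except at a null set of critical arrival rates, and at those rates no consistent algorithm does.
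\end{abstract}

\noindent\emph{MSC subject classification:} 68M20, 93E35, 60K25.

\section{Introduction.}

We study a discrete-time system in which $U$ queues share $K$ heterogeneous servers. Queue $i$ receives Bernoulli$(\lambda_i)$ arrivals and pays $c_i$ per job per slot. A job of queue $i$ that is given to server $j$ leaves with probability $\mu_{ij}$. The $c\mu$ rule schedules the links $(i,j)$ according to the weights $c_i\mu_{ij}$. A scheduler that does not know $\mu$ must estimate these weights from the links it uses. We compare its queue lengths $Q(t)$ with those of the $c\mu$ rule, $Q^*(t)$, through the \emph{queue-length error}
\[
D(t)=\EE\norm{Q(t)-Q^*(t)} .
\]
If $D$ is summable, the holding-cost regret is bounded in the time horizon.

This problem was posed by Krishnasamy, Arapostathis, Johari and Shakkottai \cite{KAJS}. For one server they show that $D(t)$ decays exponentially. Their main result \cite[Theorem 5.1]{KAJS} treats parallel servers: if the busy cycles of the $c\mu$ rule have exponential tails, then a conditional $\epsilon$-greedy algorithm has $t^kD(t)\to0$ for every $k$. Two questions remain. Does stability imply the tail hypothesis, beyond the hierarchical networks for which they verify this? And is the loss of exponential convergence necessary? They name the best achievable rate as an open problem at the end of \cite[Section 5.2]{KAJS}.

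The $c\mu$ rule appears in \cite{KAJS} both as a maximum weight matching and as a static priority rule on links. The two forms can differ, and we treat both (Section \ref{s:rule}). Our contributions are the following.

\begin{enumerate}
\item \textbf{Stability implies geometric ergodicity.} For the priority form, in any network, positive recurrence implies exponential tails for the busy cycles (Theorem \ref{t:stab}). The hypothesis of \cite[Theorem 5.1]{KAJS} thus holds in the whole stability region. The reason is that the expected cost of an additional job cannot grow as its effect passes from one queue to another.

\item \textbf{Faster learning.} For either form and any prescribed $g(t)=o(t)$, we obtain $D(t)=o(\E^{-g(t)})$ under the tail hypothesis. For the priority form with generic service rates, the same algorithm has $D(t)\le C\E^{-\gamma t}$ at every stable load that is not \emph{critical} (Theorem \ref{t:main}). Each ray from the origin contains only finitely many critical loads (Proposition \ref{p:rare}).

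\item \textbf{Matching lower bounds.} No consistent algorithm converges exponentially at a critical load (Corollary \ref{c:lower}). So, for the priority form and generic rates, our algorithm is exponential wherever a consistent algorithm can be. The obstruction occurs, for both forms, in a $2\times2$ network that satisfies the explicit drift condition of \cite{KAJS} (Example \ref{ex:crit}).
\end{enumerate}

\subsection{Related work.}
Queue-length regret was introduced in \cite{KSJS}, where it decays like $1/t$ up to logarithmic factors. Stahlbuhk et al.\ \cite{SSM} obtain bounded cumulative regret for a single queue by exploring while it is empty, with a time-out that protects against a wrong server. Lee and Kim \cite{LK} add a test on the backlog and also cover adversarial inputs. Van Kempen et al.\ \cite{vK} learn a two-server routing rule with bounded regret, using episodes and a threshold on the number of samples. Freund et al.\ \cite{FLW} study the transient cost of learning. Our algorithm takes its sample threshold from \cite{KAJS}, and its test on queue growth is in the spirit of \cite{SSM,LK}. To our knowledge, \cite[Theorem 5.1]{KAJS} has remained the best bound on $D(t)$ for parallel servers.

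On the stability side, Tezcan \cite{Tez} analyzes the N-network under static priorities. Borst et al.\ \cite{BJL} determine the stability region of monotone coupled queues up to its boundary. In general networks, stability does not imply exponential tails \cite{GM}. The step from a Lipschitz mean hitting time to geometric ergodicity is classical \cite{Haj,ST} and is used in \cite[Theorem 4.2]{KAJS}. What we add is the Lipschitz bound for arbitrary networks. Its proof combines comparative statics familiar from stable matching \cite{GS} with the principle that order preservation yields $L^1$ contraction \cite{CT}. Our lower bound is a change of measure of the kind used in \cite{LR,KCG}, applied to alternatives that approach the boundary of stability.

\subsection{Organization of the paper.}
Section \ref{s:model} sets up the model, and Section \ref{s:stab} treats stability. Section \ref{s:upper} presents the algorithm and the main theorem. Section \ref{s:lower} contains the lower bounds. The longer proofs are in Appendices \ref{a:fixed}--\ref{a:crit}.

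\section{Problem Setting.}\label{s:model}

\subsection{The parallel server system.}
The scheduler knows the costs $c_i>0$ and a set of links $\cL\subseteq[U]\times[K]$, of size $\ell$. The model of \cite{KAJS} is $\cL=[U]\times[K]$. The unknown rates satisfy $0<\lambda_i<1$ and $0\le\mu_e<1$, as in the free exploration argument of \cite{KAJS}, and every queue has a link of positive rate. The \emph{weight} of $e=(i,j)$ is $w_e=c_i\mu_e$, and $w_*$ is the smallest positive weight. Two links are \emph{adjacent} if they share a queue or a server.

A \emph{schedule} at state $q\in\ZZ_+^U$ is a set of links with at most one link at each server and at most $q_i$ links at queue $i$. In slot $t$ the scheduler chooses a schedule $\sigma(t)$ at $Q(t)$. Each $e\in\sigma(t)$ independently removes a job from its queue with probability $\mu_e$, and then the independent arrivals $A_i(t)$ are added. The scheduler sees the arrivals and the outcomes of the scheduled links.

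All systems are coupled job by job, as in \cite[Appendix D]{KAJS}. They share the arrivals and independent uniform variables $\xi_{i,k}(t)$ on $(0,1)$. If $e$ is the $k$th fastest link scheduled at queue $i$, it succeeds when $\xi_{i,k}(t)<\mu_e$. The error $D(t)$ refers to this coupling, with a deterministic initial state $Q(0)=Q^*(0)$. The regret is
\[
\Psi(T)=\sum_{t=1}^T\EE\bigl[c\cdot Q(t)-c\cdot Q^*(t)\bigr].
\]

\subsection{The two forms of the $c\mu$ rule.}\label{s:rule}
We write $\phi_\mu(q)$ for the schedule chosen by the $c\mu$ rule at state $q$.
\begin{itemize}
\item The \emph{priority form} \cite[Section 5.3]{KAJS} scans the links in decreasing order of weight, with ties broken in a fixed order. It takes a link if its server is free and its queue has an unassigned job. The result depends only on the relative order of adjacent links. We call $\mu$ \emph{regular} if no two adjacent links have the same positive weight. This is the gap assumption \cite[(2)]{KAJS}.
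\item The \emph{matching form} \cite[Algorithm 1]{KAJS} takes a schedule of maximum total weight. Ties are broken in a fixed order that prefers schedules with more links. We call $\mu$ \emph{regular} if, at each state, all maximizers contain the same links of positive rate.
\end{itemize}
True service rates are always assumed regular.

\begin{remark}
The proof of \cite[Theorem 5.1]{KAJS} uses the property that additional jobs never give an existing job a faster server. The priority form has this property (Lemma \ref{l:mono}), but the matching form need not. Take unit costs and let the rows of $\mu$ be $(0.8,0.05)$, $(0.3,0.6)$, $(0.1,0.5)$. Then queue $2$ is served at rate $0.3$ in state $(0,1,1)$ and at rate $0.6$ in state $(1,1,1)$. Our results for the matching form do not use monotonicity.
\end{remark}

In both forms, $\phi_\mu(q)$ depends only on $q\wedge K$ and contains a link of positive rate when $q\neq0$. It contains all links of queue $i$ when $q=Ku_i$, where $u_i$ is the $i$th unit vector.

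Let $X^q$ be the $c\mu$ chain started at $q$. There is $\theta>0$ such that each transition $x\to x+u_i$ has probability at least $\theta$. The chain can also reach $0$ from any state and stay there, so it is irreducible and aperiodic. As in \cite{KAJS}, it is \emph{stable} if it is positive recurrent and its invariant law $\pi$ has a finite mean.

Let $\tau^q=\min\{t\ge0:X^q(t)=0\}$, and let $\tau^+$ be the return time of $X^0$ to $0$, that is, the busy cycle length. The tail hypothesis is
\begin{equation}\tag{G}
\EE\,\E^{\eta\tau^+}<\infty\quad\text{for some }\eta>0 .
\end{equation}
A cycle climbs directly to $q$ with probability at least $\theta^{\norm q}$, so (G) implies
\begin{equation}\label{e:H}
H(q):=\EE\,\E^{\eta\tau^q}\le\theta^{-\norm q}\,\EE\,\E^{\eta\tau^+}.
\end{equation}
Thus (G) is equivalent to the hypothesis \cite[(11)]{KAJS}, required for all initial states as it is in the proof there.

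\section{Stability and Geometric Ergodicity of the $c\mu$ Rule.}\label{s:stab}

This section concerns the priority form.

\subsection{A comparison identity.}
Let $r_{i,k}(q)$ be the $k$th largest rate scheduled at queue $i$ in state $q$, and let $W_j(q)$ be the weight scheduled at server $j$. Each is zero if there is no such link. Put $W=\sum_jW_j$.

\begin{lemma}\label{l:mono}
If $x\le y$, then $W_j(x)\le W_j(y)$ for all $j$, and $r_{i,k}(x)\ge r_{i,k}(y)$ for all $i$ and $k\le x_i$.
\end{lemma}

\begin{proof}
Run the scans for $x$ and $y$ together. Let $n_i^x,n_i^y$ count the links taken so far at queue $i$. We claim that at every stage
\begin{itemize}
\item[(i)] each server that is busy for $x$ is busy for $y$, and
\item[(ii)] $\min(n_i^y,x_i)\le n_i^x$ for all $i$.
\end{itemize}
Let $(i,j)$ be the next link. If the $x$-scan takes it, then $n_i^x<x_i$, so (ii) gives $n_i^y\le n_i^x<y_i$. The $y$-scan therefore takes it too, unless $j$ is already busy. This preserves (i). If the $y$-scan takes it, then $j$ is free for $x$ by (i). The $x$-scan therefore takes it too, unless $n_i^x=x_i$. This preserves (ii).

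By (i), each server is taken for $y$ no later than for $x$. By (ii), for $k\le x_i$ the $k$th link of queue $i$ is taken for $x$ no later than for $y$. The lemma follows because weights decrease along the scan.
\end{proof}

One step of the chain maps $q_i$ to $A_i+\sum_{k\le q_i}\mathbf 1\{\xi_{i,k}\ge r_{i,k}(q)\}$. By Lemma \ref{l:mono}, this is increasing in $q$ and $A$. Now let $X$ and $\tilde X$ start at $x\le y$, with arrival rates $\lambda\le\tilde\lambda$ and monotonically coupled arrivals. Then $X(t)\le\tilde X(t)$ for all $t$. Since the drift of $c\cdot X$ is $c\cdot\lambda-W(X)$,
\begin{equation}\label{e:bal}
\EE\,c\cdot\bigl(\tilde X(T)-X(T)\bigr)+\sum_{t<T}\EE\bigl[W(\tilde X(t))-W(X(t))\bigr]
=c\cdot(y-x)+T\,c\cdot(\tilde\lambda-\lambda).
\end{equation}
The key point is that \emph{every integrand on the left is nonnegative}. For the terms in $W$, this holds because the priorities are ordered by $c_i\mu_{ij}$.

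\subsection{Stability implies exponential tails.}

\begin{theorem}\label{t:stab}
For the priority form, positive recurrence, stability and \textup{(G)} are equivalent. If they hold and $p=\pi(0)$, then for every $q$,
\[
\EE\tau^q\le\frac{c\cdot q}{w_*p},\qquad
\EE\,\E^{\eta\tau^q}\le\exp\Bigl(\frac{2\eta\,c\cdot q}{w_*p}\Bigr),\qquad
\text{where }\ \eta=\frac12\Bigl(\frac{w_*p}{\sum_ic_i+K\max_ic_i}\Bigr)^2 .
\]
\end{theorem}

The first bound is an equality for one queue and one server.

\begin{proof}
Assume positive recurrence. Comparison with a stationary copy gives $\PP[X^0(t)=0]\ge p$ for all $t$. Let $\Gamma(s)=\sum_{0\le t<s}\PP[X^0(t)=0]$, which is zero for $s\le0$. By the strong Markov property,
\[
\sum_{t<T}\PP[X^x(t)=0]=\EE\,\Gamma(T-\tau^x).
\]
Let $x\le y$, so that $\tau^x\le\tau^y$. When $X^x(t)=0\ne X^y(t)$, we have $W(X^y(t))-W(X^x(t))\ge w_*$. Hence \eqref{e:bal} gives
\begin{align*}
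c\cdot(y-x)&\ge w_*\sum_{t<T}\bigl(\PP[X^x(t)=0]-\PP[X^y(t)=0]\bigr)\\
&=w_*\,\EE\bigl[\Gamma(T-\tau^x)-\Gamma(T-\tau^y)\bigr]
\ \ge\ w_*p\,\EE\bigl[\tau^y\wedge T-\tau^x\wedge T\bigr].
\end{align*}
Put $V(q)=\EE\tau^q$ and let $T\to\infty$. The case $x=0$ is the first bound of the theorem. The general case, applied through $x\wedge y$, shows that for all states $x,y$,
\[
|V(x)-V(y)|\le\frac1{w_*p}\sum_ic_i|x_i-y_i| .
\]

The increments of $V(X^q(t))$ are therefore at most $b=(2\eta)^{-1/2}$ in absolute value. Before $\tau^q$ they have conditional mean $-1$. By Hoeffding's lemma, their conditional moment generating function at $2\eta$ is at most $\exp(-2\eta+2\eta^2b^2)=\E^{-\eta}$. So $\exp(2\eta V(X^q(t))+\eta t)$, stopped at $\tau^q$, is a supermartingale. Fatou's lemma gives the second bound, and (G) follows by conditioning on the first step.

Finally, (G) gives positive recurrence and $\sum_q\pi(q)\norm q\le pU\,\EE(\tau^+)^2<\infty$, which is stability.
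\end{proof}

\subsection{Link frequencies and growth rate.}
We also need to describe rules that are not stable. For any $\lambda$, the variable $X^0(t)$ is stochastically increasing in $t$, so $X^0(t)\wedge K$ converges in law. We can therefore define
\begin{equation}\label{e:nu}
\nu_e(\lambda,\mu)=\lim_{t\to\infty}\PP\bigl[e\in\phi_\mu(X^0(t))\bigr],\qquad
v(\lambda,\mu)=\lim_{t\to\infty}\frac{\EE\,c\cdot X^0(t)}t=c\cdot\lambda-\sum_ew_e\nu_e(\lambda,\mu).
\end{equation}
A stable system has $v=0$. It also has $\nu_e>0$ for all $e$, since $\pi(Ku_i)>0$. The next lemma, proved in Appendix \ref{a:crit}, shows that any system with $v=0$ is a limit of stable ones.

\begin{lemma}\label{l:below}
Let all entries of $\mu$ be positive, and let $\lambda^-<\lambda$ in every coordinate.
\begin{itemize}
\item[(a)] $|\nu_e(\lambda,\mu)-\nu_e(\lambda^-,\mu)|\le C\norm{\lambda-\lambda^-}$, where $C$ depends only on $c$ and $\mu$.
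\item[(b)] If $v(\lambda,\mu)=0$, then $(\lambda^-,\mu)$ is stable.
\end{itemize}
\end{lemma}

\section{Learning the $c\mu$ Rule---Upper Bounds.}\label{s:upper}

\subsection{The algorithm.}
Let $N_e(t)$ be the number of uses of link $e$ before slot $t$, and let $N_{\min}=\min_eN_e$. Let $\hat\mu_e(t)$ be the empirical success rate, set to zero if $N_e(t)=0$. Put $t_n=2^n$ and $\hat\phi_n=\phi_{\hat\mu(t_n)}$. \emph{Epoch} $n$ consists of the slots in $[t_n,t_{n+1})$. The only parameter is a positive threshold function $\Upsilon$ such that
\begin{equation}\label{e:ups}
\Upsilon(t)/t\ \text{ is nonincreasing and tends to }0,\qquad \Upsilon(t)/\log t\to\infty .
\end{equation}

\begin{algo}\label{alg}
Explore in slots $0$ and $1$. At the start of epoch $n\ge1$, perform three tests.
\begin{itemize}
\item[(T1)] $\hat\phi_n=\hat\phi_{n-1}$.
\item[(T2)] $N_{\min}(t_n)\ge\Upsilon(t_n)$.
\item[(T3)] $N_{\min}(t_n)\ge c\cdot Q(t_n)-c\cdot Q(t_{n-1})$. This test is skipped if epoch $n-1$ explored. It is always skipped for the matching form.
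\end{itemize}
\emph{Exploit:} if no test fails, follow $\hat\phi_n$ throughout the epoch.

\noindent\emph{Explore:} otherwise, designate the links cyclically, one per slot, throughout the epoch. Schedule the designated link whenever its queue is nonempty, and assign the other servers arbitrarily.
\end{algo}

By (T1), consecutive exploit epochs use the same rule. Test (T3) requires the number of samples to keep up with the growth of the backlog. It uses the growth rather than the level, so that the true rule is allowed to clear a backlog left by earlier epochs.

\subsection{The rate of convergence.}
A wrong rule can be exposed in two ways: it may often use a link whose rate is misjudged, or it may let the queues grow linearly. At a critical load, some wrong rule does neither.

\begin{definition}[Critical load]\label{d:crit}
Consider the priority form. A matrix $\mu\in(0,1)^{\cL}$ is \emph{generic} if its weights are distinct and differ from $c_1,\dots,c_U$. A load $\lambda$ is \emph{critical} for a generic $\mu$ if there is a generic $\mu'$ such that
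\[
\phi_{\mu'}\ne\phi_\mu,\qquad v(\lambda,\mu')=0,\qquad \nu_e(\lambda,\mu')=0\ \text{ whenever }\mu'_e\ne\mu_e .
\]
\end{definition}

\begin{theorem}\label{t:main}
Algorithm \ref{alg} satisfies the following for all $t\ge1$, with constants $C,\gamma>0$ that depend on the instance and on $\Upsilon$.
\begin{itemize}
\item[(a)] For either form, if \textup{(G)} holds, then $D(t)\le C\E^{-\gamma\Upsilon(t)}$ and $\Psi(T)$ has a finite limit. For the priority form, this covers the entire stability region.
\item[(b)] For the priority form, if $\mu$ is generic, $(\lambda,\mu)$ is stable and $\lambda$ is not critical, then $D(t)\le C\E^{-\gamma t}$.
\end{itemize}
\end{theorem}

Given a nonnegative $g(t)=o(t)$, take
\[
\Upsilon(t)=t\,\sup_{s\ge t}\sqrt{\bigl(g(s)+\log(1+s)\bigr)/s}.
\]
This satisfies \eqref{e:ups} and $g=o(\Upsilon)$, so part (a) gives $D(t)=o(\E^{-g(t)})$. Part (b) applies to almost every stable instance, by the following result.

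\begin{proposition}\label{p:rare}
For generic $\mu$, each ray from the origin contains at most $2^\ell\ell!$ critical loads. The set of critical loads has Lebesgue measure zero.
\end{proposition}

The proof of Theorem \ref{t:main} has three steps.
\begin{enumerate}
\item A wrong rule rarely survives a large fixed number of consecutive exploit epochs (Lemma \ref{l:wrong}). In part (b), we view the wrong rule as the true $c\mu$ rule of a matrix $\mu'$ that agrees with $\mu$ on the well-sampled links. By \eqref{e:bal}, the actual system behaves like the $\mu'$ system for as long as the other links are seldom used. At a noncritical load it must then either use them often or fail (T3).
\item Hence the last few epochs either include an exploration or follow the true rule. In both cases every link has a linear number of samples (Lemma \ref{l:samples}).
\item With that many samples, the tests pass and the rule is correct (Lemma \ref{l:good}). The two queue-length processes then coalesce.
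\end{enumerate}
The details are in Appendix \ref{a:main}. Proposition \ref{p:rare} is proved in Appendix \ref{a:crit}.

\section{Learning the $c\mu$ Rule---Lower Bounds.}\label{s:lower}

Call an algorithm \emph{consistent} if $D(t)\to0$ on every instance that satisfies (G). This is weaker than the conclusion of \cite[Theorem 5.1]{KAJS}. Under (G), the limit $\nu_e$ in \eqref{e:nu} exists for both forms and is the stationary frequency of $e$. Let $\kl$ denote the relative entropy of Bernoulli laws.

\begin{theorem}\label{t:lower}
Consider either form. Let $\mu,\mu'$ be regular with positive entries and $\phi_\mu\ne\phi_{\mu'}$, and let $(\lambda',\mu')$ satisfy \textup{(G)}. On the instance $(\lambda,\mu)$, every consistent algorithm has
\[
\limsup_{t\to\infty}\frac{\log D(t)}t\ge-I,\qquad
I=\sum_i\kl(\lambda_i',\lambda_i)+\sum_e\nu_e(\lambda',\mu')\kl(\mu'_e,\mu_e).
\]
\end{theorem}

\begin{proof}
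We first show that a small error forces the right schedule. By regularity, the rates at each queue are distinct (for the matching form, consider the states $ku_i$). Two different schedules therefore give some queue different sets of rates. The generating function $\prod_e(1-\mu_e+\mu_ez)$ of the departures from a queue determines this set. So the two departure laws are at total variation distance at least some $\kappa>0$. Since the arrivals are shared,
\begin{equation}\label{e:act}
\PP\bigl[Q(t)\ne Q^*(t)\ \text{ or }\ \sigma(t)\ne\phi_\mu(Q(t))\bigr]\le D(t)+D(t+1)/\kappa .
\end{equation}

Let $\PP'$ refer to the instance $(\lambda',\mu')$, with invariant law $\pi'$. By consistency and the analogue of \eqref{e:act}, the state and schedule of the algorithm agree with those of the $c\mu'$ system with $\PP'$-probability tending to one. By the ergodic theorem, $N_e(t)/t\to\nu_e(\lambda',\mu')$ in $\PP'$-probability. Choose $q$ with $\phi_{\mu'}(q)\ne\phi_\mu(q)$, and let
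\[
B_t=\{Q(t)=q,\ \sigma(t)=\phi_{\mu'}(q)\}.
\]
Then $\PP'[B_t]\to\pi'(q)>0$.

Let $\Lambda_t$ be the log-likelihood ratio of $\PP'$ to $\PP$ for the observations before slot $t$. Its increments are bounded. The increment in slot $s$ has conditional $\PP'$-mean $\sum_i\kl(\lambda'_i,\lambda_i)+\sum_{e\in\sigma(s)}\kl(\mu_e',\mu_e)$. Hence $\Lambda_t/t\to I$ in $\PP'$-probability. The event $B_t$ is determined by these observations and the algorithm's own randomization. So for $\epsilon>0$ and large $t$,
\[
\PP[B_t]=\EE'\bigl[\E^{-\Lambda_t}\mathbf 1_{B_t}\bigr]\ge\tfrac12\pi'(q)\,\E^{-(I+\epsilon)t}.
\]
Since $B_t$ is contained in the event in \eqref{e:act}, the result follows.
\end{proof}

Any such $\mu'$ satisfies (G) at small $\lambda'$, because $c\cdot X$ then has bounded increments and uniformly negative drift off $0$. Thus convergence is never faster than exponential when there is more than one rule to choose from. At critical loads it is slower.

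\begin{corollary}\label{c:lower}
Consider the priority form, with $\mu$ generic and $(\lambda,\mu)$ stable. A consistent algorithm with exponentially decaying error on $(\lambda,\mu)$ exists if and only if $\lambda$ is not critical for $\mu$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{t:main}. If $\lambda$ is critical, take $\mu'$ from Definition \ref{d:crit} and $\lambda'=(1-\epsilon)\lambda$. By Lemma \ref{l:below}(b) and Theorem \ref{t:stab}, $(\lambda',\mu')$ satisfies (G). By Lemma \ref{l:below}(a), $\nu_e(\lambda',\mu')=O(\epsilon)$ whenever $\mu'_e\ne\mu_e$. So $I=O(\epsilon)$ in Theorem \ref{t:lower}. Let $\epsilon\to0$.
\end{proof}

Criticality is a property of a wrong rule, and it can occur well inside the stability region of the true one.

\begin{example}\label{ex:crit}
Let $c=(1,1)$, $\lambda=(0.4,0.5)$, $\lambda'=\lambda-(\epsilon,\epsilon)$, and
\[
\mu=\begin{pmatrix}0.7&0.4\\0.5&0.8\end{pmatrix},\qquad
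\mu'=\begin{pmatrix}0.1&0.4\\0.5&0.2\end{pmatrix}.
\]
For each matrix the two forms coincide. Under $\mu$, the total service rate with two jobs present is at least $1.1>\lambda_1+\lambda_2$. So $(\lambda,\mu)$ satisfies the drift condition \cite[(10)]{KAJS}.

Under $\mu'$, queue $1$ gets server $2$ whenever it is nonempty, and queue $2$ gets server $1$ whenever it is nonempty. Foster's criterion with $q_1^2+q_2^2$ and Theorem \ref{t:stab} give (G) for $(\lambda',\mu')$. In that system $\nu_{1j}+\nu_{2j}\le1$, so flow balance gives
\[
0.9-2\epsilon=0.1\nu_{11}+0.5\nu_{21}+0.4\nu_{12}+0.2\nu_{22}\le0.9-0.4\nu_{11}-0.2\nu_{22}.
\]
Hence $\nu_{11},\nu_{22}\le10\epsilon$ and $I=O(\epsilon)$. For either form, every consistent algorithm has $\limsup_t t^{-1}\log D(t)=0$ on $(\lambda,\mu)$. In particular, $\Upsilon(t)$ cannot be replaced by $t$ in Theorem \ref{t:main}(a), whatever the algorithm.
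\end{example}

\begin{remark}
We do not identify the best exponent $\gamma$. For the matching form, we also leave open whether stability implies (G), and which individual instances admit exponential convergence.
\end{remark}

\appendix

\section{Two Estimates for a Fixed Rule.}\label{a:fixed}

The first estimate holds for both forms. Part (a) is a standard drift and minorization argument (cf.\ \cite{HM}). Part (b) is the free exploration argument of \cite{KAJS}.

\begin{lemma}\label{l:G}
Under \textup{(G)} there are $C_0,\gamma_0,\delta_0>0$ such that for all $x,y$ and $T\ge1$:
\begin{itemize}
\item[(a)] $\PP[X^x(T)\ne X^y(T)]\le\exp\bigl(C_0(1+\norm x+\norm y)-\gamma_0T\bigr)$;
\item[(b)] the probability that $X^x$ uses some link fewer than $\delta_0T$ times in $[0,T)$ is at most $\exp\bigl(C_0(1+\norm x)-\gamma_0T\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $P$ be the kernel of $X$ and $\rho=\E^{-\eta}$. The function $H$ in \eqref{e:H} satisfies $PH=\rho H$ off $0$, and $PH(0)<\infty$. Let $\bar P$ be the kernel of the coupled pair, killed on reaching $(0,0)$, and put $\bar H(x,y)=H(x)+H(y)$. By iteration, there is $b>0$ with $\bar P^k\bar H\le\rho\bar H+b$ for all $k\ge1$.

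Since $H(q)\ge\E^{\eta\norm q/K}$, the set $F=\{\bar H\le2b/(1-\rho)\}$ is finite. A slot with no arrivals, in which all $\xi_{i,1},\dots,\xi_{i,K}$ lie below the smallest positive rate, removes a job from each nonempty copy. So there are $k$ and $\epsilon\in(0,1)$ with $\bar P^k1\le1-\epsilon$ on $F$. With $B=2b/\epsilon$,
\[
\bar P^k(\bar H+B)\le
\begin{cases}\rho\bar H+(1-\epsilon/2)B&\text{on }F,\\[2pt] \frac{1+\rho}2\bar H+B&\text{off }F.\end{cases}
\]
As $\bar H\ge1$, both expressions are at most $\rho'(\bar H+B)$ for some $\rho'<1$. The pair therefore avoids $(0,0)$ up to time $T$ with probability at most $(\rho')^{\lfloor T/k\rfloor}(\bar H+B)$. Once the copies meet they agree forever. Now use \eqref{e:H}.

(b) Choose $\alpha>0$ with $(\EE\,\E^{\eta\tau^+})^\alpha\le\E^{\eta/2}$, and let $k=\lceil\alpha T\rceil$. By Markov's inequality, $\tau^x$ and the next $k$ cycles last longer than $T$ with probability at most $H(x)\,\EE[\E^{\eta\tau^+}]\,\E^{-\eta T/2}$. These cycles independently visit $Ku_i$, where all links of queue $i$ are used, with probability at least $\theta^K$. Hoeffding's inequality and \eqref{e:H} give the claim with $\delta_0=\alpha\theta^K/2$.
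\end{proof}

The second estimate is for the priority form. For a regular matrix with positive entries, let $\Delta>0$ be the minimum of all weights and of all absolute differences between weights of adjacent links. By Lemma \ref{l:mono},
\begin{equation}\label{e:dis}
\#\{\text{servers assigned differently at }x\text{ and }y\}\le\frac{W(y)-W(x)}\Delta\qquad\text{for }x\le y .
\end{equation}

\begin{lemma}\label{l:robust}
Let $\mu'$ be regular and equal to $\mu$ on $S\subseteq\cL$. Assume that $S=\cL$ or that $\mu'$ has positive entries. Let $Z$ be the chain that starts at $q$ and follows $\phi_{\mu'}$ while the actual rates are $(\lambda,\mu)$. Let $M(T)$ count its uses of links outside $S$ in $[0,T)$. Let $Y(T)$ be either $c\cdot Z(T)$ or $M(T)$, and let $y_q(T)$ be the mean that $Y(T)$ would have if the actual rates were $(\lambda,\mu')$. There is $L$ such that for all $q$, $T\ge1$ and $z>0$,
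\[
|y_q(T)-y_0(T)|\le L\norm q,\qquad
\PP\bigl[|Y(T)-y_q(T)|>LM(T)+z\bigr]\le2\E^{-z^2/(LT)} .
\]
\end{lemma}

\begin{proof}
The map $x\mapsto y_x(T)$ is Lipschitz in $\norm\cdot$, with a constant $L_0$ independent of $T$. For ordered states this follows from \eqref{e:bal} for the $\mu'$ system, together with \eqref{e:dis} when $Y=M$ and $S\ne\cL$. Other pairs are compared through their minimum. This proves the first bound.

Let $P$ and $P'$ be the kernels of the rule $\phi_{\mu'}$ under service rates $\mu$ and $\mu'$. Put $f(x)=|\phi_{\mu'}(x)\setminus S|$ and $h_t(x)=y_x(T-t)$. If $Y=c\cdot Z$, then $h_t=P'h_{t+1}$ and $h_T(x)=c\cdot x$. If $Y=M$, then $h_t=f+P'h_{t+1}$ and $h_T=0$. In both cases, telescoping gives
\[
Y(T)-y_q(T)=\sum_{t<T}\bigl[h_{t+1}(Z(t+1))-Ph_{t+1}(Z(t))\bigr]+\sum_{t<T}(P-P')h_{t+1}(Z(t)).
\]
One step of $P$ and one of $P'$ can be coupled so that only links outside $S$ have different outcomes. Hence $|(P-P')h_{t+1}|\le L_0f$, and the second sum is at most $L_0M(T)$ in absolute value. The first sum is a martingale with increments bounded by $L_0(U+K)$. Apply the Azuma--Hoeffding inequality.
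\end{proof}

\section{Proof of Theorem \ref{t:main}.}\label{a:main}

In both parts (G) holds, by assumption or by Theorem \ref{t:stab}. Write $\phi=\phi_\mu$. Let $a_n=\Upsilon(t_n)$ in part (a) and $a_n=t_n$ in part (b). Call events $B_n$ \emph{rare} if $\PP[B_n]\le C\E^{-\gamma a_n}$ for some $C,\gamma>0$ and all large $n$. By \eqref{e:ups}, $a_n=O(t_n)$ and $a_{n-k}\ge2^{-k}a_n$. So events of probability $O(\E^{-\gamma t_n})$ are rare, and rarity is preserved by finite unions and by replacing $n$ with $n-k$ for fixed $k$. We use three elementary facts.

\smallskip\noindent\emph{Estimation.} The successive outcomes of a link can be realized as an i.i.d.\ sequence. Summing Hoeffding's bound over sample sizes gives, for all $t$ and $r>0$,
\begin{equation}\label{e:hoef}
\PP\bigl[N_e(t)\ge r,\ |\hat\mu_e(t)-\mu_e|>\epsilon\bigr]\le C_\epsilon\E^{-2\epsilon^2r}.
\end{equation}
Zero rates are estimated exactly. By regularity, a sufficiently accurate estimate therefore yields the rule $\phi$, in either form. Hence
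\begin{equation}\label{e:est}
\PP\bigl[N_{\min}(t_n)\ge r,\ \hat\phi_n\ne\phi\bigr]\le C\E^{-\gamma r}.
\end{equation}

\noindent\emph{Exploration.} In an exploring epoch $n$, link $(i,j)$ is designated in at least $\lfloor t_n/\ell\rfloor$ predetermined slots $t$. It is used in each of them for which $A_i(t-1)=1$. By Hoeffding's inequality, there is $\delta_1>0$ such that
\begin{equation}\label{e:expl}
\{\text{epoch }n\text{ explores and }N_{\min}(t_{n+1})<\delta_1t_n\}\quad\text{is rare.}
\end{equation}

\noindent\emph{Initial states.} Both $\norm{Q(t)}$ and $\norm{Q^*(t)}$ are at most $\norm{Q(0)}+Ut$. Suppose that
\begin{equation}\label{e:m}
m\ge2\quad\text{and}\quad 8C_0U2^{-m}\le\gamma_0 .
\end{equation}
For states reachable at time $t_{n-m}$ and $T\ge t_n-t_{n-m}$, the bounds of Lemma \ref{l:G} are then $O(\E^{-\gamma_0t_n/4})$.

\smallskip
Below, Lemmas \ref{l:G} and \ref{l:robust} are applied conditionally on the past at a deterministic time $s$. We apply them to an auxiliary chain that starts at $Q(s)$, is driven by the same variables as $Q$, and follows a fixed rule forever. It coincides with $Q$ for as long as the algorithm follows that rule. Thus we never condition on later decisions of the algorithm.

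\begin{lemma}\label{l:wrong}
Let $\cW_n$ be the event that epochs $n-m,\dots,n$ all exploit and $\hat\phi_n\ne\phi$. For every sufficiently large fixed $m$, $\cW_n$ is rare.
\end{lemma}

\begin{proof}
In part (a), this follows from (T2) and \eqref{e:est}. Consider part (b).

\emph{Step 1: an auxiliary matrix.} We claim that there is $\epsilon>0$ with the following property. If $\hat\mu\in[0,1]^\cL$ is within $\epsilon$ of $\mu$ on a set $S$, then some generic $\mu'$ equals $\mu$ on $S$ and has $\phi_{\mu'}=\phi_{\hat\mu}$.

Let $\hat w_e$ be the weights of $\hat\mu$. Since $\mu$ is generic, for small $\epsilon$ there is an increasing bijection of $[0,\infty)$ that fixes each $c_i$ and maps $\hat w_e$ to $w_e$ for $e\in S$. Apply it to all the $\hat w_e$. The scan order is unchanged, and the weight of $(i,j)$ stays in $[0,c_i]$. A group of equal weights contains at most one link of $S$. It contains none if the common value is $0$ or some $c_i$. Move a group at $0$ slightly up and a group at any $c_i$ slightly down. Then separate equal weights according to the scan order, without moving the links of $S$. This proves the claim.

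Let $\cF$ be the set of pairs $(\psi,S)$ such that $\psi\ne\phi$ and some generic matrix equals $\mu$ on $S$ and has rule $\psi$. Fix one such matrix $\mu^{\psi,S}$ for each pair. The set $\cF$ is finite and does not depend on $\lambda$. Each pair has $S\ne\cL$. Put
\begin{equation}\label{e:uv}
\bar\nu_{\psi,S}=\sum_{e\notin S}\nu_e(\lambda,\mu^{\psi,S}),\qquad v_{\psi,S}=v(\lambda,\mu^{\psi,S}).
\end{equation}
Since $\lambda$ is not critical, at least one of these two numbers is positive.

\emph{Step 2: exposing the wrong rule.} Let $\beta>0$, to be chosen below, and take $m\ge2$ with $2^{-m}\le\beta$. Let $S_n=\{e:N_e(t_n)\ge\beta t_n\}$. By \eqref{e:hoef} and Step 1, on $\cW_n$ we have $(\hat\phi_n,S_n)\in\cF$ outside a rare event. It therefore suffices to fix $(\psi,S)\in\cF$ and consider the event $\cW_n\cap\{\hat\phi_n=\psi,\ S_n=S\}$.

On this event, (T1) shows that the algorithm follows $\psi$ from $s=t_{n-m}$ to $t_n$. The number $M$ of uses of links outside $S$ in that interval satisfies
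\begin{equation}\label{e:few}
M\le\ell\beta t_n .
\end{equation}
Apply Lemma \ref{l:robust} from time $s$, with $\mu'=\mu^{\psi,S}$, $z=\beta t_n$, and $T=t_{n-1}-s$ or $T=t_n-s$. We have $s\le\beta t_n$ and $\norm{Q(s)}\le\norm{Q(0)}+U\beta t_n$. By \eqref{e:nu}, $y_0(T)/T$ tends to $v_{\psi,S}$ for the cost and to $\bar\nu_{\psi,S}$ for the count. Using also \eqref{e:few}, we find that for large $n$, outside a rare event,
\begin{equation}\label{e:two}
M\ge(\bar\nu_{\psi,S}-C_1\beta)t_n,\qquad
c\cdot Q(t_n)-c\cdot Q(t_{n-1})\ge\bigl(\tfrac12v_{\psi,S}-C_1\beta\bigr)t_n .
\end{equation}
Here $C_1$ does not depend on $\beta$, $m$, $n$ or the pair.

Choose $\beta$ so that $(C_1+\ell)\beta<\max(\bar\nu_{\psi,S},\frac12v_{\psi,S})$ for all pairs in $\cF$. If $\bar\nu_{\psi,S}>(C_1+\ell)\beta$, the first inequality in \eqref{e:two} contradicts \eqref{e:few}. Otherwise, the second shows that the cost grew by more than $\beta t_n$ in epoch $n-1$. But $N_{\min}(t_n)<\beta t_n$, because $S\ne\cL$. Then (T3) fails at $t_n$, which is impossible on $\cW_n$.
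\end{proof}

From now on, fix $m$ that satisfies \eqref{e:m} and Lemma \ref{l:wrong}.

\begin{lemma}\label{l:samples}
For some $\delta>0$, the event $\{N_{\min}(t_n)<\delta t_n\}$ is rare.
\end{lemma}

\begin{proof}
Consider epochs $n-1-m,\dots,n-1$. If one of them explores, then \eqref{e:expl} gives $N_{\min}(t_n)\ge\delta_12^{-m-1}t_n$ outside a rare event. If none explores, then outside $\cW_{n-1}$ they all follow $\phi$, by (T1). In that case Lemma \ref{l:G}(b), applied on $[t_{n-1-m},t_{n-1})$, gives $N_{\min}(t_n)\ge\delta_0t_n/4$ outside a rare event.
\end{proof}

\begin{lemma}\label{l:good}
Outside a rare event, epoch $n$ exploits and $\hat\phi_n=\phi$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:samples} and \eqref{e:est}, outside a rare event we have $N_{\min}(t_n)\ge\delta t_n$ and $\hat\phi_n=\hat\phi_{n-1}=\phi$. Then (T1) holds. So does (T2) for large $n$, since $\Upsilon(t)=o(t)$.

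Test (T3) is applied only for the priority form, and only if epoch $n-1$ exploited, in which case that epoch followed $\phi$. By \eqref{e:bal} and comparison with a stationary copy, for all $q$ and $T$,
\[
\EE\,c\cdot X^q(T)-c\cdot q\le\EE\,c\cdot X^0(T)\le\sum_x\pi(x)\,c\cdot x<\infty .
\]
Apply Lemma \ref{l:robust} from time $t_{n-1}$, with $\mu'=\mu$, $S=\cL$, $T=t_{n-1}$ and $z=\delta t_n/2$. It shows that the cost grows by more than $\delta t_n$ in such an epoch only on a rare event. Hence (T3) holds outside a rare event.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $t_n\le t<t_{n+1}$. By Lemma \ref{l:good}, outside a rare event the algorithm follows $\phi$ throughout $[t_{n-m},t_{n+1})$. Apply Lemma \ref{l:G}(a) to the states $Q(t_{n-m})$ and $Q^*(t_{n-m})$, with $T=t-t_{n-m}$. This gives $\PP[Q(t)\ne Q^*(t)]\le C\E^{-\gamma a_n}$, uniformly over such $t$. Therefore
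\[
D(t)\le2C\bigl(\norm{Q(0)}+Ut\bigr)\E^{-\gamma a_n}.
\]
We have $a_n\ge\Upsilon(t)/2$ in part (a) and $a_n\ge t/2$ in part (b). By \eqref{e:ups}, the linear factor can be absorbed by decreasing $\gamma$, and $D$ is summable. Hence $\Psi(T)$ converges.
\end{proof}

\section{Proofs of Lemma \ref{l:below} and Proposition \ref{p:rare}.}\label{a:crit}

\begin{proof}[Proof of Lemma \ref{l:below}]
(a) Start the two systems empty and couple them monotonically. By \eqref{e:bal} and \eqref{e:dis}, the expected number of slots before $T$ in which their schedules differ is at most $T\,c\cdot(\lambda-\lambda^-)/\Delta$. Divide by $T$ and let $T\to\infty$.

(b) We use the construction of Loynes \cite{Loy}. Extend the i.i.d.\ driving variables to all $t\in\ZZ$, start both systems empty at time $-s$, and let $s\to\infty$. The states increase to stationary processes $Z^-(t)\le Z(t)$ in $(\ZZ_+\cup\{\infty\})^U$. These obey the same recursions, since the rule depends only on $q\wedge K$. Increments are bounded, so the event $\{Z_i^-(0)=\infty\}$ is shift invariant. Its probability is therefore $0$ or $1$.

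Let $R_i=\sum_kr_{i,k}$. Then
\[
\lambda_i-\EE R_i(Z(0))=\lim_{t\to\infty}\EE X_i^0(t)/t\ge0 .
\]
The $c$-weighted sum of these numbers is $v(\lambda,\mu)=0$, so $\EE R_i(Z(0))=\lambda_i$ for all $i$. The same identity for the other system gives $\EE R_i(Z^-(0))\le\lambda_i^-$.

Suppose that $Z_i^-(0)=\infty$ almost surely. Lemma \ref{l:mono}, applied to the states truncated at $K$, gives $R_i(Z^-(0))\ge R_i(Z(0))$. Hence $\lambda_i^-\ge\lambda_i$, a contradiction. So $Z^-(0)$ is finite almost surely, and its law is invariant. The chain is positive recurrent, and hence stable by Theorem \ref{t:stab}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:rare}]
Take $\cF$ and $\mu^{\psi,S}$ from the proof of Lemma \ref{l:wrong}, and note that $|\cF|\le2^\ell\ell!$. Let $E_{\psi,S}$ be the set of $\lambda$ at which both quantities in \eqref{e:uv} vanish. It is a Borel set, since each $\nu_e$ is a pointwise limit of polynomials in $\lambda$.

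Let $\lambda$ be critical, with $\mu'$ as in Definition \ref{d:crit}. Put $\psi=\phi_{\mu'}$ and $S=\{e:\mu'_e=\mu_e\}$, so that $(\psi,S)\in\cF$. Apply Lemma \ref{l:robust} with actual service rates $\mu'$, reference rates $\mu^{\psi,S}$, $q=0$ and $z=T^{2/3}$. Both $M(T)/T$ and $c\cdot Z(T)/T$ tend to zero in mean. Hence $y_0(T)/T\to0$ for both choices of $Y$, which means that $\lambda\in E_{\psi,S}$.

Suppose that $E_{\psi,S}$ contains two points with $\lambda^-<\lambda$ in every coordinate. By Lemma \ref{l:below}(b), $(\lambda^-,\mu^{\psi,S})$ is stable, so all its link frequencies are positive. As $S\ne\cL$, this contradicts $\bar\nu_{\psi,S}=0$ at $\lambda^-$. Each $E_{\psi,S}$ therefore meets every ray at most once. Integration in polar coordinates shows that it has measure zero.
\end{proof}

\end{document}
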